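# Model Averaging Is Asymptotically No Worse Than Model Selection: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Le and Clarke (2022) gave conditions under which Mallows averaging, Bayes averaging, stacking, bagging, random forests and boosting predict asymptotically at least as well as their components. We give a short, self-contained proof of this comparison in all six cases. For the first three we show that the prediction risk tends to the noise variance, so the average does as well as any predictor, including one chosen by model selection. The proof uses no oracle inequality, Laplace approximation or asymptotic normality, and no limit theory for the Mallows weights. We also settle an integrability question passed over in the original argument.

**Keywords:** model averaging, model selection, prediction risk, Mallows, Bayes, stacking

## 1. The Predictive Comparison

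Under squared error, no predictor improves on the regression function. An average that approaches the regression function therefore cannot be beaten in the limit, and its competitors need no analysis.

To be precise, let $\mathcal D_n=\{(x_i,Y_i):i\le n\}$ be independent data with $Y_i=f(x_i)+\epsilon_i$, where $E(\epsilon_i\mid x_i)=0$ and $E(\epsilon_i^2\mid x_i)=\sigma^2\in(0,\infty)$. A new pair follows the same model independently, with $x_{n+1}\sim\nu$. Write $\|\cdot\|$ for the norm of $L^2(\nu)$. Any predictor $\hat g$ formed from $\mathcal D_n$ has risk

$$R(\hat g):=E\big(Y_{n+1}-\hat g(x_{n+1})\big)^2=\sigma^2+E\|\hat g-f\|^2, \tag{1}$$

since the cross term has conditional mean zero; see Györfi et al. (2002). Call $\hat f_n$ *risk consistent* if $R(\hat f_n)\to\sigma^2$. By (1), risk consistency implies

$$\liminf_{n\to\infty}\,\big[R(\hat g_n)-R(\hat f_n)\big]\ge0\quad\text{for every sequence of predictors }\hat g_n. \tag{2}$$

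A point mass $\nu$ gives a pointwise comparison, and normalized Lebesgue measure gives an integrated one.

Le and Clarke (2022), henceforth LC, prove results on consistency, on empirical risk, and on the comparison of an average with its components. They identify the last as their main contribution, and it is what we prove. It consists of their Theorems 2, 5 and 8 for Mallows averaging, Bayes averaging and stacking, supplemented by Proposition 5(ii) for bagging and random forests and Corollary 4 for boosting. A remark after each of our theorems matches its hypotheses to theirs and says how we read any condition they leave informal.

Two of their theorems let the number of models grow slowly. We say that a statement holds as $J_n\to\infty$ *slowly* if, for some deterministic $\bar J_n\to\infty$ that may depend on the problem, it holds whenever $J_n\to\infty$ and $J_n\le\bar J_n$.

We know of no other proof of LC's comparison as a whole. The closest alternatives are optimality theorems and oracle inequalities, such as those of Hansen (2007), Hansen and Racine (2012) and Peng (2025, 2026). These give finer information, but they concern loss at the observed design points and require control of a stochastic remainder over the set of weights. For the Mallows average we replace that control by one deterministic inequality. For the other averages we adapt classical arguments, which are credited where they are used and proved in full.

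Sections 2–4 treat Mallows averaging, Bayes averaging and stacking. Section 5 treats bagging and random forests, Section 6 treats boosting, and Section 7 discusses scope. Three elementary lemmas and an example are in the appendices.

## 2. The Mallows Model Average

We use the setting of Hansen (2007). The data are IID, and $x_i=(x_{1i},x_{2i},\ldots)$ has law $\nu$ and square integrable coordinates. The series $f(x_i)=\sum_j\theta_jx_{ji}$ converges in mean square. Let $V_m$ be the span of the first $k_m$ coordinates, where $k_m\uparrow\infty$, and let $\hat f_m$ be the least squares fit in $V_m$. As in LC, the design matrices have full column rank. Write $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$, and similarly for $Y$.

The Mallows model average is $\hat f_{\rm MMA}=\sum_{m\le M}\hat w_m\hat f_m$, where $\hat w$ minimizes

$$C_n(w)=n\Big\|Y-\sum_{m\le M}w_m\hat f_m\Big\|_n^2+2\hat\sigma^2\sum_{m\le M}w_mk_m$$

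over any set of nonnegative vectors containing $(0,\ldots,0,1)$. Here $\hat\sigma^2$ is the residual sum of squares on $K\le n/2$ regressors, divided by $n-K$. In particular, $\hat\sigma^2\le2\|Y\|_n^2$.

**Theorem 1.** *Let $M=M_n\to\infty$ slowly. Either $R(\hat f_M)=\infty$ for all large $n$, or both $\hat f_M$ and $\hat f_{\rm MMA}$ are risk consistent. In the second case $\hat f_{\rm MMA}$ satisfies (2), and*
$$R(\hat f_M)-R(\hat f_{\rm MMA})\to0.$$

**Remark.** LC's Theorem 2 says that this limit is nonnegative. Their weight grid and variance estimator are covered, and their higher moment conditions and assumptions on limiting weights are not needed. In the first case the inequality $R(\hat f_{\rm MMA})\le R(\hat f_M)$ is trivial. Appendix B shows that this case can occur.

**Proof.** The residual $Y-\hat f_M$ is empirically orthogonal to $V_M$, so
$$\|Y-\hat f_{\rm MMA}\|_n^2=\|Y-\hat f_M\|_n^2+\|\hat f_{\rm MMA}-\hat f_M\|_n^2.$$
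Hence $C_n(\hat w)\le C_n(0,\ldots,0,1)$ gives

$$\|\hat f_{\rm MMA}-\hat f_M\|_n^2\le 2\hat\sigma^2k_M/n. \tag{3}$$

To pass to a new observation, put $\lambda_{n,M}=\min\{\|g\|_n^2:g\in V_M,\ \|g\|=1\}$, which is nonincreasing in $M$. Let $\phi$ be a vector of functions forming an orthonormal basis of $V_M$, and let $S=\sum_i\phi(x_i)\phi(x_i)'$. Given the design, the coefficients of $\hat f_M$ have covariance $\sigma^2S^{-1}$. Therefore
$$R(\hat f_M)\ge\sigma^2E\operatorname{tr}S^{-1}\ge(\sigma^2/n)\,E\lambda_{n,M}^{-1}.$$
If some fixed $M$ has $E\lambda_{n,M}^{-1}=\infty$ for every $n$, we are in the first case.

Otherwise fix $M$. By Lemma 3, the variables $U_n=\|Y\|_n^2/\lambda_{n,M}$ are uniformly integrable from some $n$ on. From $\|\hat f_M\|_n\le\|Y\|_n$ and (3),

$$\|\hat f_M\|^2\le U_n,\qquad\|\hat f_{\rm MMA}-\hat f_M\|^2\le4k_MU_n/n. \tag{4}$$

Let $g_M$ be the projection of $f$ on $V_M$. Lemma 2 with $z_{ni}=\phi(x_i)$ gives $\|\hat f_M-g_M\|\to0$ in probability. The first bound in (4) upgrades this to $E\|\hat f_M-g_M\|^2\to0$, and the second gives the same for $\hat f_{\rm MMA}$. Since $\|g_M-f\|\to0$ as $M\to\infty$, Lemma 1 completes the proof. ∎

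The orthogonal decomposition of the Mallows criterion is familiar; see Hansen (2014) and Chen et al. (2023). The simplification is that its consequence (3) is all we need to know about $\hat w$. It replaces both theorems of Hansen used by LC, as well as their argument that the weights converge.

## 3. The Bayes Model Average

Merge the $J$ models into one parameter space $\Theta$, the disjoint union of their parameter sets. A point $\theta$ then specifies a model and its parameter, and the priors across and within models form a single prior $\Pi$. Let $p_\theta(y\mid x)$ be the response density, $f_\theta(x)$ its mean, and $\Pi_n$ the posterior. The Bayes model average is
$$\hat f_{\rm BMA}(x)=\int f_\theta(x)\,\Pi_n(d\theta).$$

The design points $x_i\in\mathcal X$ are fixed, and the data come from some $\theta^*\in\Theta$. Write $p_{\theta,i}=p_\theta(\cdot\mid x_i)$ and $p_i=p_{\theta^*,i}$, and let $D$ denote relative entropy. Consider the following hypotheses.

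- **(B1)** $\Theta$ and $\mathcal X$ are compact metric spaces. Both $f_\theta(x)$ and, for each $y$, $p_\theta(y\mid x)$ are continuous in $(\theta,x)$.
- **(B2)** Every neighborhood of $\theta^*$ has positive prior mass, and $\kappa(\theta):=\sup_iD(p_i\,\|\,p_{\theta,i})\to0$ as $\theta\to\theta^*$.
- **(B3)** If $f_\theta\ne f$, then $\liminf_n n^{-1}\sum_{i\le n}\|p_{\theta,i}-p_i\|_1>0$.

Pointwise convergence of densities to a density implies $L^1$ convergence (Scheffé's lemma). Thus (B1) makes $(\theta,x)\mapsto p_\theta(\cdot\mid x)$ uniformly continuous into $L^1$.

**Theorem 2.** *Under (B1)–(B3), $E\|\hat f_{\rm BMA}-f\|_\infty^2\to0$. Hence $\hat f_{\rm BMA}$ satisfies (2) for every $\nu$ on $\mathcal X$.*

**Remark.** This gives LC's Theorem 5, with $\liminf$ in place of $\limsup$. We read their continuity assumptions as joint in $(\theta,x)$ and their regularity conditions as holding uniformly over $\mathcal X$, as they do in deriving their (99). Then (B1) is among their hypotheses.

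Their priors are positive. Conditions (ii) and (iii) of their Appendix A.1 give a mean zero score and an integrable bound on the second derivatives of the log density. Taylor's formula then gives $\kappa(\theta)=O(|\theta-\theta^*|^2)$, so (B2) holds.

For $\theta\ne\theta^*$, their identifiability condition (v) and separation condition (28) make $\|p_\theta(\cdot\mid x)-p_{\theta^*}(\cdot\mid x)\|_1$ positive at every $x$. By compactness it is bounded away from zero, so (B3) holds. Unlike their (28), condition (B3) allows nested models.

**Proof.** We have $\Pi_n(G)=I_n(G)/I_n(\Theta)$, where
$$I_n(G)=\int_G\prod_{i\le n}\frac{p_{\theta,i}(Y_i)}{p_i(Y_i)}\,\Pi(d\theta).$$

First consider the denominator. For a neighborhood $H$ of $\theta^*$, Jensen's inequality gives $E\log I_n(\Theta)\ge\log\Pi(H)-n\sup_H\kappa$. Also $EI_n(\Theta)\le1$ and $|\log t|\le2t-\log t$. Since $H$ is arbitrary, (B2) gives

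$$E|\log I_n(\Theta)|=o(n). \tag{5}$$

Next fix $\theta$ with $f_\theta\ne f$ and put $d_i=\|p_{\theta,i}-p_i\|_1$. Choose $\delta>0$ with $n^{-1}\sum_{i\le n}d_i\ge2\delta$ for large $n$. Choose an open $G\ni\theta$ such that $\|p_{t,i}-p_{\theta,i}\|_1\le\delta$ for all $t\in G$ and all $i$.

If $I_{i-1}(G)=0$, then $I_i(G)=0$. Otherwise $I_i(G)=I_{i-1}(G)\,q_i(Y_i)/p_i(Y_i)$, where $q_i=\int p_{t,i}\,\Pi_{i-1}(dt\mid G)$. This mixture is within $\delta$ of $p_{\theta,i}$, so $\|q_i-p_i\|_1\ge(d_i-\delta)_+$. For any densities $p$ and $q$, Cauchy–Schwarz gives $\|p-q\|_1^2\le8(1-\int\sqrt{pq})$. Hence
$$E\big(\sqrt{I_i(G)}\mid\mathcal D_{i-1}\big)=\sqrt{I_{i-1}(G)}\int\sqrt{p_iq_i}\le\sqrt{I_{i-1}(G)}\;e^{-(d_i-\delta)_+^2/8}.$$
Iterating and using the convexity of $t\mapsto(t-\delta)_+^2$, we get $E\sqrt{I_n(G)}\le e^{-n\delta^2/8}$ for large $n$. With (5) and Markov's inequality, this gives $\Pi_n(G)\to0$ in probability.

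For $\eta>0$, finitely many such sets $G$ cover the compact set $A=\{\theta:\|f_\theta-f\|_\infty\ge\eta\}$. Thus $E\,\Pi_n(A)\to0$. Finally,
$$E\|\hat f_{\rm BMA}-f\|_\infty^2\le\eta^2+\max_\theta\|f_\theta-f\|_\infty^2\;E\,\Pi_n(A),$$
and $\eta$ is arbitrary. ∎

Treating numerator and denominator separately goes back to Schwartz (1965), and the Jensen bound is as in Barron (1987). The square root recursion is due to Walker (2004). Choi and Ramamoorthi (2008) note that it does not need identically distributed data. Applied to the merged space $\Theta$, it replaces LC's Lemmas 1–4, Theorem 3 and Proposition 1 in the proof of the comparison.

## 4. The Stacking Average

Stacking, due to Wolpert (1992) and Breiman (1996a), chooses weights by cross-validation. Let the data be IID with $x_i\sim F$ on a compact set $\mathcal X$. Let each $f_j(x\mid\theta_j)$ be bounded and jointly continuous, and suppose $\hat\theta_j\to\theta_j^*$ in probability. Following LC, assume that the functions $\phi_j=f_j(\cdot\mid\theta_j^*)$ are orthonormal in $L^2(F)$ and that
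$$f=\sum_{j\le J}\alpha_j\phi_j+e_J,\qquad e_J\perp\phi_1,\ldots,\phi_J\ \text{ in }L^2(F).$$

Write $\phi(x\mid\theta)=(f_j(x\mid\theta_j))_{j\le J}$ and $\phi(x)=\phi(x\mid\theta^*)$. Let $\hat\theta_{-i}$ be the estimate computed without observation $i$. The stacking average is $\hat f_{\rm stack}=\hat\alpha'\phi(\cdot\mid\hat\theta)$, where $\hat\alpha$ minimizes
$$\sum_{i\le n}\big(Y_i-a'\phi(x_i\mid\hat\theta_{-i})\big)^2$$
over $a\in\mathbb R^J$, or over any subset containing $\alpha=(\alpha_1,\ldots,\alpha_J)'$.

**Theorem 3.** *Suppose $\|e_J\|\to0$, and let $J=J_n\to\infty$ slowly.*

*(i) We have $\|\hat f_{\rm stack}-f\|\to0$ in probability. Equivalently, the risk conditional on $\mathcal D_n$ tends to its least possible value $\sigma^2$ in probability.*

*(ii) If, for each fixed $J$, the weights lie in a compact set not depending on $n$, then $\hat f_{\rm stack}$ is risk consistent and satisfies (2).*

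**Remark.** Part (ii) gives LC's Theorem 8, with $\liminf$ in place of $\limsup$. Their pointwise conclusion (65) follows from $e_J(x)\to0$. Their integrated conclusion (66) follows from $e_J\to0$ in $L^2(dx)$, which is how we read the condition after their (67).

LC impose both the growth of $J$ and the compactness of the weights inside their proof, and neither can be omitted. For compactness, see Appendix B. For growth, take $F$ uniform on $[0,1]$, $f(x)=x$, $J=1$ and $f_1\equiv1$. The average tends to $1/2$, while its component is exact at $x=1$.

**Proof.** Fix $J$ and let $\omega(\theta)=\sup_x|\phi(x\mid\theta)-\phi(x)|$. This function is bounded and, as $\mathcal X$ is compact, tends to zero at $\theta^*$. Each $\hat\theta_{-i}$ has the law of the estimator at sample size $n-1$. So $z_{ni}=\phi(x_i\mid\hat\theta_{-i})$ satisfies
$$E\,\frac1n\sum_i|z_{ni}-\phi(x_i)|^2\le E\,\omega(\hat\theta_{-n})^2\to0.$$
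Lemma 2 gives $\hat\alpha\to\alpha$ in probability. Hence
$$\Delta_{n,J}:=\|\hat f_{\rm stack}-\alpha'\phi\|_\infty\le|\hat\alpha|\,\omega(\hat\theta)+|\hat\alpha-\alpha|\sup_x|\phi(x)|\to0$$
in probability. Moreover, $\|\hat f_{\rm stack}-f\|\le\Delta_{n,J}+\|e_J\|$.

For (i), apply Lemma 1 to $E\min(1,\Delta_{n,J})$. In (ii), $\Delta_{n,J}$ is bounded for each fixed $J$, so Lemma 1 applies to $E\Delta_{n,J}^2$. ∎

The idea that the weights approach the Fourier coefficients is LC's. Because Lemma 2 needs no formula for the weights, it covers constrained and unconstrained stacking together and also serves in Section 2.

## 5. Bagging and Random Forests

Bagging (Breiman, 1996b) and random forests (Breiman, 2001) both have the form $\hat f_{\rm bag}=B^{-1}\sum_{b\le B}\hat f_b$. Each $\hat f_b$ is computed by the same rule from $\mathcal D_n$ and a randomization $\xi_b$, which specifies the resample and any choices of splitting variables. The $\xi_b$ are IID and independent of all observations. Write $E_\xi$ for expectation over them, and put $\hat f_{\rm bag}=E_\xi\hat f_1$ when $B=\infty$.

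In this section, norms and inner products are taken in $L^2$ of the law of the new pair $(x,Y)$. Put $r_b=Y-\hat f_b(x)$ and
$$\bar\rho=E_\xi\langle r_1,r_2\rangle\big/(E_\xi\|r_1\|)^2,$$
with $0/0=0$. Neither this section nor the next needs constant error variance.

**Theorem 4.** *Suppose $R(\hat f_1)<\infty$. For every $n$ and $1\le B\le\infty$, almost surely $0\le\bar\rho\le1$ and*
$$E_\xi\|Y-\hat f_{\rm bag}\|^2\le\Big(\bar\rho+\frac{1-\bar\rho}{B}\Big)E_\xi\|r_1\|^2.$$
*In particular, $R(\hat f_{\rm bag})\le R(\hat f_b)$ for every $b$.*

**Remark.** When the residuals have mean zero, $\bar\rho$ is Breiman's weighted correlation. The case $B=\infty$ is then his bound, which LC quote as Proposition 5(ii). The calculation below is essentially his; see also Mattei and Garreau (2023). Leaving the residuals uncentered removes the unbiasedness condition, and with it the need for LC's Proposition 6.

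**Proof.** By independence, $E_\xi\langle r_1,r_2\rangle=\|E_\xi r_1\|^2$, which lies between $0$ and $(E_\xi\|r_1\|)^2$. Thus $0\le\bar\rho\le1$. Expanding the square gives
$$E_\xi\|Y-\hat f_{\rm bag}\|^2=\frac1BE_\xi\|r_1\|^2+\Big(1-\frac1B\Big)\bar\rho\,(E_\xi\|r_1\|)^2.$$
Now use $(E_\xi\|r_1\|)^2\le E_\xi\|r_1\|^2$. For the last claim, average over $\mathcal D_n$. ∎

## 6. Boosting

LC treat the limit of the regression algorithm of Freund and Schapire (1997) as an empirical risk minimizer. This is a hypothesis of their Proposition 7, and we adopt it too.

Let the data be IID with $x_i\sim\nu$ and $Y_i\in[0,1]$. For a fixed function $g$, let $L(g)=E(Y-g(x))^2$, and let $L_n(g)$ be its sample version. Suppose $\hat f_{\rm boost}$ minimizes $L_n$ over a class $\mathcal K$ of $[0,1]$-valued functions. Suppose $h\in\mathcal K$ minimizes $L$ over some convex class containing $\mathcal K$, such as all measurable functions or the Hilbert space of LC.

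**Theorem 5.** *If $\gamma_n=\sup_{\mathcal K}|L_n-L|\to0$ in probability, then $E\|\hat f_{\rm boost}-h\|^2\to0$. Consequently, for any predictors $\hat g_n$,*
$$\liminf_{n\to\infty}\big[E\|\hat g_n-h\|^2-E\|\hat f_{\rm boost}-h\|^2\big]\ge0.$$

**Proof.** Write $g=\hat f_{\rm boost}$. Since $L_n(g)\le L_n(h)$, we have $0\le L(g)-L(h)\le2\gamma_n$. The parallelogram law gives

$$\|g-h\|^2=2L(g)+2L(h)-4L\big((g+h)/2\big). \tag{6}$$

As $L((g+h)/2)\ge L(h)$, this is at most $4\gamma_n$. It is also at most $1$, so its expectation tends to zero. ∎

**Remark.** Taking $\hat g_n$ to be formed from finitely many boosting terms gives LC's Corollary 4. One may instead read their $h$ as the unique minimizer over $\mathcal K$ alone. Their assumptions that $\mathcal K$ is weakly compact and $L$ is weakly continuous then keep $L-L(h)$ bounded away from zero on $\mathcal K$ outside each weak neighborhood of $h$. So $g$ and $(g+h)/2$ tend weakly to $h$ in probability, and (6) again tends to zero.

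## 7. Concluding Remarks

Identity (1) also shows when the comparison is strict. If the average is risk consistent and a component converges in mean square to $g$, the difference of their risks tends to $\|g-f\|^2$. The average therefore strictly beats each component whose limit is wrong, and it ties with any risk consistent selection rule. Separating averaging from good selection requires the finer analysis of excess risk in Peng and Yang (2022), Xu and Zhang (2022) and Chen et al. (2023).

We have proved the comparison with components, and have not reproved LC's other results. Those include their empirical risk bounds, their extension of the Bayes result to wrong models (Corollary 1), and their Bayesian representations of bagging and random forests (Theorems 9 and 10). As LC note after Theorem 9, such a representation does not itself show that the ensemble is better than its components.

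## Appendix A. Supporting Lemmas

The first lemma is the usual diagonal argument.

**Lemma 1.** *If $a_{n,J}\in[0,\infty]$ tends to zero as $n\to\infty$ for each fixed $J$, then $a_{n,J_n}\to0$ as $J_n\to\infty$ slowly.*

**Proof.** Choose $n_1<n_2<\cdots$ with $\max_{J\le s}a_{n,J}\le1/s$ for all $n\ge n_s$. Put $\bar J_n=s$ for $n_s\le n<n_{s+1}$. ∎

The second is the standard basic inequality for least squares, applied with perturbed regressors.

**Lemma 2.** *Let $(x_i,Y_i)$ be IID with $EY_1^2<\infty$. Let $\phi$ be a vector of functions with $E\phi(x_1)\phi(x_1)'=I$, and put $\alpha=E\phi(x_1)Y_1$. Suppose random vectors $z_{ni}$ satisfy $n^{-1}\sum_i|z_{ni}-\phi(x_i)|^2\to0$ in probability. If*
$$\sum_i(Y_i-\hat\alpha'z_{ni})^2\le\sum_i(Y_i-\alpha'z_{ni})^2,$$
*then $\hat\alpha\to\alpha$ in probability.*

**Proof.** Put $T=n^{-1}\sum_iz_{ni}z_{ni}'$ and $c=n^{-1}\sum_iz_{ni}Y_i-T\alpha$. With $\phi(x_i)$ in place of $z_{ni}$, the law of large numbers gives $T\to I$ and $c\to0$. By Cauchy–Schwarz, that replacement changes each by $o_P(1)$. With $u=\hat\alpha-\alpha$, the assumed inequality reads $u'Tu\le2u'c$. Hence $\lambda_{\min}(T)|u|\le2|c|$, and $u\to0$ in probability. ∎

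The third lets us take expectations in Section 2, whose notation it uses.

**Lemma 3.** *Fix $M$. If $E\lambda_{r,M}^{-1}<\infty$ for some $r$, then the variables $U_n=\|Y\|_n^2/\lambda_{n,M}$, $n>r$, are uniformly integrable.*

**Proof.** For a set $I$ of $r$ indices, let $\lambda_I$ be $\lambda_{r,M}$ computed from the observations in $I$. Fix $i$, and let "ave" denote the average over all such $I\subseteq\{1,\ldots,n\}\setminus\{i\}$. For $g\in V_M$ with $\|g\|=1$,
$$\|g\|_n^2\ge\frac{n-1}{n}\operatorname{ave}\frac1r\sum_{l\in I}g(x_l)^2\ge\frac12\operatorname{ave}\lambda_I.$$
By convexity, $\lambda_{n,M}^{-1}\le2\operatorname{ave}\lambda_I^{-1}$. So $U_n$ is at most the average of $2Y_i^2/\lambda_I$ over all pairs with $i\notin I$.

Each term has the law of $Z=2Y_{r+1}^2/\lambda_{r,M}$, which is integrable by independence. By convexity again, $\sup_{n>r}E(U_n-t)_+\le E(Z-t)_+$, and the right side tends to zero as $t\to\infty$. ∎

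## Appendix B. An Example With Infinite Risk

The expected risk of least squares depends on the lower tail of the Gram matrix, which moment bounds do not control; see Mourtada (2019). Here is an instance in the setting of Section 4.

Let $F$ be uniform on $[0,1]$. Obtain $\phi_1,\phi_2,\ldots$ by orthonormalizing the functions $x^{j-1}e^{-1/x}$, extended by zero at $x=0$. Each is bounded and continuous. Let $f_j=\phi_j$, with no dependence on a parameter, and let $f=\phi_1$. Then $e_J=0$ for all $J$, and the first component has risk $\sigma^2$.

Unconstrained stacking is now ordinary least squares. For $n\ge J$, the matrix $S=\sum_i\phi(x_i)\phi(x_i)'$ is almost surely invertible. Given the design, the variance of the prediction at $x>0$ is
$$\sigma^2\phi(x)'S^{-1}\phi(x)\ge\frac{\sigma^2\phi_1(x)^2}{S_{11}}=\frac{\sigma^2e^{-2/x}}{\sum_ie^{-2/x_i}},$$
by Cauchy–Schwarz. The event $\max_ix_i\le t$ has probability $t^n$. So the risk at $x$ is at least $\sigma^2e^{-2/x}t^ne^{2/t}/n$ for every $t\in(0,1)$. Letting $t\downarrow0$ shows that it is infinite, for all $n\ge J\ge1$.

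Thus Theorem 3(ii) fails if the restriction on the weights is dropped. Using the $\phi_j(x_i)$ as regressors in Section 2 produces the first case of Theorem 1. It also shows that the $L^2$ convergence asserted in LC's (14) does not follow from moment conditions alone, which is why Lemma 3 is needed.
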